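# Nearest Neighbor Representations Are Exponentially More Succinct Than Linear Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest Neighbor (NN) representations and decision lists of threshold gates both compute by letting one linear form dominate the others. Kilic, Sima, and Bruck conjectured that every linear decision list can be converted into an NN representation of the same size. We prove this up to a factor of two, and our main result is that the converse fails exponentially. The function that compares two maxima has an NN representation with $m$ mutually orthogonal anchors, yet its linear decision lists have depth $2^{\Omega(\sqrt m)}$. The same function requires depth $m^{\Omega(\log m/\log\log m)}$ in the stronger model of exact decision lists. Both bounds hold for arbitrary weights. We also show that NN complexity equals max-plus complexity up to a factor of two, which answers a question of Hajnal, Liu, and Turán.

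## I. Introduction

The nearest neighbor rule is among the oldest methods of classification [6]. It stores labeled points, called *anchors*, and gives each input the label of the closest one. Hajnal, Liu, and Turán [12] treated the rule as a model of computation for Boolean functions. Kilic, Sima, and Bruck [15] asked how this model relates to neural networks, and they converted several families of depth-2 networks into sets of anchors. Recent work studies counting bounds and Boolean anchors [1] and local modifications [18]. Here we settle, at polynomial size, how the model compares with the two kinds of decision lists treated in [15].

Let $d(a,b)$ denote Euclidean distance. Logarithms are to base 2 unless written $\ln$.

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a set of anchors in $\mathbb R^n$, each labeled 0 or 1, such that every anchor nearest to an input $X$ has label $f(X)$. The least number of anchors is $NN(f)$. The *resolution* of a rational representation is the largest bit length of a numerator or denominator in it.

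A *linear threshold* (LT) gate computes $\mathbb 1\{w^TX\ge b\}$ and an *exact threshold* (ELT) gate computes $\mathbb 1\{w^TX=b\}$. The weights and the bias are integers of any size.

**Definition 2.** A *decision list of depth $s$* consists of gates $f_1,\dots,f_s$ and labels $z_1,\dots,z_{s+1}\in\{0,1\}$. Put $f_{s+1}\equiv1$. The output is $z_j$ for the least $j$ with $f_j(X)=1$. The list is a *linear decision list* (LDL) if its gates are LT gates, and an *exact decision list* (EDL) if they are ELT gates. The least depths for $f$ are $LDL(f)$ and $EDL(f)$.

These lists are depth-2 networks whose top gate is a domination (DOM) gate, with weights $\pm2^i$. An LDL can be converted to an EDL with a polynomial increase in depth [7].

Kilic, Sima, and Bruck conjectured that $NN(f)\le LDL(f)+1$, and they proved it when $LDL(f)\le n$ [15]. Their construction suggests that the two models are close relatives. A third model is known to contain both.

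**Definition 3.** A *max-plus representation* of $f$ is a set of labeled affine forms with integer coefficients such that every form attaining the maximum at $X$ has label $f(X)$. The least number of forms is $MP(f)$.

This is the model of Hansen and Podolskii [13]. Their ties can be removed by doubling all forms and adding 1 to those of label 1. Hajnal, Liu, and Turán asked whether it is strictly stronger than NN representations at polynomial size [12]. DiCicco, Podolskii, and Reichman [8] showed that the two agree if one extra input variable may be added and fixed to a constant. They also placed LDLs between max-plus representations with small coefficients and those with arbitrary coefficients, and they left open whether this chain collapses.

We show that it does not, using the following function.

**Definition 4.** Let $m$ be even and let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be $n$-bit unsigned integers. The $2mn$-input MAX function is
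$$\mathrm{MAX}_{m,n}(X,Y)=\mathbb 1\Big\{\max_{e\text{ odd}}(X_e+Y_e)\ \ge\ \max_{e\text{ even}}(X_e+Y_e)\Big\}.$$

This function needs only $m$ anchors. A decision list can compute it by trying all values of the maximum from the top down, which takes depth at most $m2^{n+1}$. Our main contribution is that this enumeration is essentially optimal for LDLs: their depth is at least $2^{n-2}$ whenever $m\ge3024n^2$. We also prove that EDLs need depth superpolynomial in $m$ as soon as $n/\log m\to\infty$.

The standard lower bound methods for LDLs use monochromatic rectangles [5], [20] or sign-rank. Neither can give such a result. A function with few anchors has small sign-rank [12], and it has large monochromatic rectangles under every product distribution (Theorem 2).

For EDLs, Podolskii and Prior [16] prove lower bounds when the labels alternate few times. Tomar [19] proves conditional exponential bounds for exact linear combinations of threshold gates, and reports a recent superpolynomial bound for inner product modulo 2 against $\mathrm{LT}\circ\mathrm{LT}$. Inner product needs exponentially many anchors [12], so that bound does not separate lists from NN representations. Our proofs use none of these results.

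Our method borrows several ideas. The input distribution extends that of Babai, Frankl, and Simon for disjointness [3]. Dense sets come from Göös et al. [11]. Deleting exceptional rows and columns one gate at a time comes from Garg et al. [9], and [10] gives a related lifting theorem for decision lists. Raising the maximum in alternating colors goes back to Beigel [4]. The entropy potential in Section V is of the kind used in correlation rounding [17]. What is new is the use of these tools to climb exponentially many values with polynomially many coordinates, and their extension to exact gates.

**Table I. Summary of the results**

| Function | NN size | LDL depth | EDL depth |
|---|---|---|---|
| Any LDL of depth $s$ | $\le 2s+2$ | $\le s$ | polynomial [7] |
| $\mathrm{MAX}_{m,n}$, $m=3024n^2$ | $\le m$ | $2^{\Theta(\sqrt m)}$ | $m^{\Omega(\log m/\log\log m)}$ |
| $\mathrm{MAX}_{m,n}$, $n=\lceil\log^3m\rceil$ | $\le m$ | $2^{\Theta(\log^3 m)}$ | $m^{\Omega(\log m/\log\log m)}$ |
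| $\mathrm{OR}_m\circ\mathrm{EQ}_{2n}$, $n\ge3m$ | $\ge2^m$ | $\ge 2^{m-1}-1$ | $\le m$ |

Section II converts max-plus representations and LDLs into anchors. Section III shows that EDLs admit no such conversion. Sections IV and V prove the lower bounds for MAX.

## II. NN Representations of Max-Plus Functions and LDLs

The squared distance to an anchor $a$ is $|X|-2a^TX+\|a\|_2^2$, where $|X|$ is the number of ones in $X$. The slope of this form therefore determines its constant term. In [8], the constant term is freed by lifting the anchors into an extra dimension. We observe that each facet of the cube already has a spare dimension, and that two opposite facets can be treated independently.

**Theorem 1.** *Every Boolean function satisfies $MP(f)\le NN(f)\le2MP(f)$. More precisely, suppose that $f$ has a max-plus representation with $M$ forms, and that the absolute values of the coefficients of each form sum to at most $W\ge2$. Then $f$ has an NN representation with at most $2M$ anchors and resolution $O(\log W)$.*

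*Proof.* The first inequality is from [12]: perturb the anchors to rational points, take the forms $2a^TX-\|a\|_2^2$, and clear denominators.

For the second, write $X=(X',c)$ with $c\in\{0,1\}$ and put $\Lambda=8W$. Fix $c$, and consider each form $L$ that attains the maximum somewhere on the facet $X_n=c$. Write $L(X',c)=u^TX'+b$. Give the label of $L$ to the anchor
$$a=\Big(\frac{u}{\Lambda^2},\ c+\frac{\lfloor y\rfloor}{\Lambda^2}\Big),\qquad y=\Lambda\sqrt{2(W-b)}\le2\Lambda\sqrt W .$$

**Case 1: $X$ lies on the facet of $a$.** Expanding the distance gives
$$\Lambda^2\big(d(a,X)^2-|X'|\big)=2W-2L(X)+\frac{\|u\|_2^2-(y^2-\lfloor y\rfloor^2)}{\Lambda^2}.$$
The last term has absolute value at most $1/2$, because $\|u\|_2\le W$ and $0\le y^2-\lfloor y\rfloor^2\le2y$. A form with the wrong label is at least 1 below the maximum. Hence the nearest anchors of this facet have the correct label. Moreover, $d(a,X)^2-|X'|\le(4W+1)/\Lambda^2<1/8$.

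**Case 2: $X$ lies on the other facet.** Since $\lfloor y\rfloor/\Lambda^2\le1/4$, we have
$$d(a,X)^2-|X'|\ge\frac9{16}-\frac{2W}{\Lambda^2}>\frac12.$$
Thus $a$ is not nearest to $X$.

The same estimates show that anchors with opposite labels are distinct. All entries are multiples of $\Lambda^{-2}$ with absolute value at most $5/4$, which gives the resolution. ∎

**Corollary 1.1.** *Consider $s$ LT gates. Suppose that in each gate the absolute values of the weights and the bias sum to at most $V\ge2$.*

1. *Every LDL on these gates has an NN representation with at most $2s+2$ anchors and resolution $O(s\log V)$. In particular, $NN(f)\le2(LDL(f)+1)$.*
2. *Every Boolean function of these gates has an NN representation with at most $2^{s+1}$ anchors and resolution $O(\log s+\log V)$.*

*Proof.* Put $T_i=2(w_i^TX-b_i)+1$. Then $1\le|T_i|\le2V+1$, and $T_i>0$ exactly when gate $i$ accepts.

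For the first claim, use the forms $(2V+2)^{s-i}T_i$ with labels $z_i$, and the zero form with label $z_{s+1}$ (compare [13]). The first accepting gate gives the unique maximum.

For the second, use the $2^s$ forms $\sum_i\pm T_i$. The signs of the unique maximizer are the outputs of the gates. Now apply Theorem 1. ∎

Neither statement needs the regularity conditions of [15] or a bound on $s$.

## III. NN Representations and Monochromatic Rectangles

Split the input into two parts $X$ and $Y$. A *rectangle* is a set $A\times B$ of inputs, with *row set* $A$ and *column set* $B$. The next proof balances the anchors by additive offsets, as in [2].

**Theorem 2.** *Suppose that $NN(f)\le M$ and that $X$ and $Y$ are independent random inputs. Then $f$ is constant on a rectangle $A\times B$ with $\Pr[X\in A]\ge1/M$ and $\Pr[Y\in B]\ge1/M$.*

*Proof.* We may assume that there are exactly $M$ anchors $a_1,\dots,a_M$. Write $-d(a_e,(X,Y))^2=g_e(X)+h_e(Y)$. The function
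$$\pi\mapsto\mathbb E\max_e\big(g_e(X)+\pi_e\big)-\frac1M\sum_e\pi_e$$
on $\mathbb R^M$ is convex, piecewise linear and bounded below. It therefore has a minimizer $\pi$.

Let $A_e$ be the set of $X$ at which $e$ maximizes $g_e(X)+\pi_e$. The right derivative in $\pi_e$ is $\Pr[X\in A_e]-1/M$, so every $A_e$ has probability at least $1/M$.

Let $B_e$ be the set of $Y$ at which $e$ maximizes $h_e(Y)-\pi_e$. These sets cover all $Y$, so some $B_e$ has probability at least $1/M$. The anchor $a_e$ is nearest throughout $A_e\times B_e$. ∎

Let $\mathrm{OR}_m\circ\mathrm{EQ}_{2n}$ be the function $\bigvee_{e=1}^m\mathbb 1\{X_e=Y_e\}$ on $n$-bit integers. It has an EDL of depth $m$. An NN representation with $(m+2)2^{m-1}$ anchors is given in [15], where tightness is left open.

**Corollary 2.1.** *If $n\ge3m$, then $NN(\mathrm{OR}_m\circ\mathrm{EQ}_{2n})\ge2^m$.*

*Proof.* We bound rectangles under the uniform distribution, following [14]. The set of all 1-inputs has measure at most $m2^{-n}\le4^{-m}$. In a rectangle of 0-inputs, the values taken by $X_e$ and by $Y_e$ are disjoint for each $e$, so its measure is also at most $4^{-m}$. Apply Theorem 2. ∎

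## IV. NN Representations versus LDLs

We begin with the upper bounds for MAX.

**Theorem 3.** *$\mathrm{MAX}_{m,n}$ has an NN representation with $m$ mutually orthogonal anchors and resolution $O(n)$. It also has an LDL and an EDL of depth at most $m2^{n+1}$.*

*Proof.* Let $w_e$ be the weight vector of the linear form $v_e=X_e+Y_e$. These vectors have disjoint supports and a common squared norm $\omega=2(4^n-1)/3\ge v_e$. For odd $e$, use the anchor $w_e$ with label 1. For even $e$, use $(1+\frac1{2\omega})w_e$ with label 0.

Up to a term common to all anchors, the squared distance is $\omega-2v_e$ for odd $e$. For even $e$ it is $\omega-2v_e$ plus the quantity $\frac1{2\omega}\big(2(\omega-v_e)+\frac12\big)$, which lies in $(0,2)$. So the largest $v_e$ wins, and ties go to the odd indices.

For the lists, let $t$ decrease from $2^{n+1}-2$ to 0. For each $t$, test $v_e\ge t$ (or $v_e=t$) first for the odd $e$, with label 1, and then for the even $e$, with label 0. ∎

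The lower bound rests on the following idea. We find a gate that is the first to accept on a large family of inputs whose maximum is at most $t$. If the list is short, then for some $t$ this gate remains the first when the maximum is allowed to reach $t+1$. But a large family contains inputs where $t+1$ is attained at an index of either parity, so the gate makes an error.

**Encoding.** Fix $n\ge2$ and an integer $k\ge1$ with $21k^2\le m$. Put
$$Q=2^{n-1},\qquad\Sigma=\{1,\dots,m\}\times\{0,\dots,Q-1\}.$$
A *word* $\alpha=((e_1,u_1),\dots,(e_k,u_k))\in\Sigma^k$ encodes the input $X$ with $X_e=Q+\max\{u_i:e_i=e\}$, where $X_e=0$ if no $e_i$ equals $e$. A word $\beta=((e'_j,u'_j))_{j\le k}$ encodes $Y$ in the same way.

A *match* is a pair of positions $(i,j)$ with $e_i=e'_j$, and its *value* is $u_i+u'_j$. The *level* of $(\alpha,\beta)$ is the largest value of a match, or $-1$ if there is none.

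If an index $e$ occurs in a match, then $X_e+Y_e$ is $2Q$ plus the largest value of a match at $e$. Otherwise $X_e+Y_e<2Q$. Hence, if a single match $(i,j)$ attains the level, then $\mathrm{MAX}_{m,n}=e_i\bmod2$.

A *triangle* is a set $\{(\alpha,\beta):g(\alpha)+h(\beta)\ge0\}$, where $g$ and $h$ are arbitrary real functions. The pairs accepted by an LT gate form a triangle. Every rectangle is also a triangle.

**Definition 5.** The *core* of a nonempty set $A\subseteq\Sigma^k$ is the set of positions at which all its words agree. The other positions are *free*. The set $A$ is *$\theta$-dense* if, for every set $I$ of free positions and every $x\in\Sigma^I$,
$$\Pr_{\alpha\in A}[\alpha_I=x]\le\big(2^\theta/|\Sigma|\big)^{|I|}.$$
The *core level* of two sets $A,B$ is the largest value of a match between a core position of $A$ and a core position of $B$, or $-1$ if there is none.

Random elements of sets are always uniform. The set $\Sigma^k$ is 0-dense and has an empty core. All density parameters below are at most $1/12$, and we put $\kappa=17/16>2^{1/12}$.

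If $B$ is $\frac1{12}$-dense and $\alpha$ is any word, a union bound gives
$$\Pr_{\beta\in B}[\text{some free position of }B\text{ is in a match with }\alpha]\le\frac{\kappa k^2}m<\frac1{16}.\tag{1}$$
The same holds with the two sides exchanged.

**Definition 6.** Let $A$ be $\theta$-dense, let $0<\eta\le\frac1{12}-\theta$ and $0<\delta<1$, and put $c=\eta^{-1}\log(1/\delta)$. An *$(\eta,\delta)$-piece* of $A$ is a $(\theta+\eta)$-dense subset $A'\subseteq A$ that has at most $c$ more core positions than $A$ and satisfies $|A'|\ge\delta|\Sigma|^{-c}|A|$.

**Lemma 1.** *With these parameters, let $S\subseteq A$ and $g:S\to\mathbb R$. Call $\alpha\in S$ exceptional if it lies in no $(\eta,\delta)$-piece $A'\subseteq S$ of $A$ on which $g\ge g(\alpha)$. Then fewer than $\delta|A|$ words are exceptional.*

*Proof.* Let $E$ be the set of exceptional words, and suppose that $|E|\ge\delta|A|$. Choose an inclusion-maximal set $I$ of free positions of $A$ for which some $x\in\Sigma^I$ satisfies
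$$\Pr_{\alpha\in E}[\alpha_I=x]\ge\big(2^{\theta+\eta}/|\Sigma|\big)^{|I|}.$$
The empty set qualifies, so $I$ exists. Let $A'=\{\alpha\in E:\alpha_I=x\}$.

By maximality, every pattern on a nonempty set $I'$ of further free positions has probability less than $(2^{\theta+\eta}/|\Sigma|)^{|I'|}<1$ in $A'$. Thus $A'$ is $(\theta+\eta)$-dense, and its core is the core of $A$ together with $I$. Also,
$$\delta\big(2^{\theta+\eta}/|\Sigma|\big)^{|I|}\le|A'|/|A|\le\big(2^\theta/|\Sigma|\big)^{|I|}.$$
This gives $|I|\le c$ and the required size, so $A'$ is a piece. A word minimizing $g$ on $A'$ is then not exceptional, contrary to $A'\subseteq E$. ∎

The next lemma says that two dense sets contain inputs of either output at each suitable level above their core level.

**Lemma 2.** *Let $A$ and $B$ be $\frac1{12}$-dense, each with a free position. Let $t$ be an integer that exceeds their core level and satisfies $Q/2\le t\le Q-1$. For each $z\in\{0,1\}$, at least a $1/(16|\Sigma|)$ fraction of the pairs in $A\times B$ have level $t$ and $\mathrm{MAX}_{m,n}=z$.*

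*Proof.* Fix a free position $i$ of $A$ and a free position $j$ of $B$. Let
$$\Gamma=\{(e,u)\in\Sigma:e\equiv z\ (\mathrm{mod}\ 2),\ u\le t\},$$
so that $|\Gamma|\ge|\Sigma|/4$. The map $(e,u)^*=(e,t-u)$ is a permutation of $\Gamma$. Let $E$ be the event that $\alpha_i\in\Gamma$ and $\beta_j=\alpha_i^*$.

For $\gamma\in\Sigma$, write $\Pr[\alpha_i=\gamma]=(\kappa-x_\gamma)/|\Sigma|$ and $\Pr[\beta_j=\gamma]=(\kappa-y_\gamma)/|\Sigma|$. The numbers $x_\gamma$ are nonnegative and sum to $|\Sigma|/16$, and the same holds for the $y_\gamma$. Hence
$$\Pr[E]=\sum_{\gamma\in\Gamma}\frac{(\kappa-x_\gamma)(\kappa-y_{\gamma^*})}{|\Sigma|^2}\ge\frac{\kappa^2/4-\kappa/8}{|\Sigma|}\ge\frac1{8|\Sigma|}.$$

Now take a pair of positions $(i',j')\ne(i,j)$, at least one of which is free. Consider the event that $E$ holds and $(i',j')$ is a match. It involves at most two free positions of each word. Its probability is therefore at most $\kappa^4$ times its probability when the free positions are independent and uniform. We claim that the latter is at most $1/(m|\Sigma|)$.

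**Case 1: $i'$ is free and $i'\neq i$, or $j'$ is free and $j'\ne j$.** Given all the other positions, this position produces the match with probability $1/m$. The event $E$ does not depend on it and has probability at most $1/|\Sigma|$.

**Case 2: otherwise.** The pair consists of $i$ or $j$ and a core position. Together with $E$, the match prescribes $e_i$, which has probability $1/m$. The word $\beta$ must also have $\beta_j=\alpha_i^*$, which has conditional probability at most $1/|\Sigma|$.

Summing over $(i',j')$, we exclude probability at most $\kappa^4k^2/(m|\Sigma|)<1/(16|\Sigma|)$. On the rest of $E$, the match $(i,j)$ has value $t$ and an index of parity $z$. Every other match joins two core positions and has a smaller value. ∎

We now locate a gate that remains the first over a whole range of levels. The lemma is stated in the generality that Section V requires.

**Lemma 3.** *Let $A$ be $\theta$-dense and $B$ be $\theta'$-dense. Let $\eta,\eta'>0$ satisfy $\theta+\eta\le\frac1{12}$ and $\theta'+\eta'\le\frac1{12}$. Let $t_0\ge0$ and $\Delta\ge1$ be integers, and assume the following.*

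- *$S\subseteq A$, and no word of $S$ has a match of value above $t_0$ with a core position of $B$.*
- *$G_1,\dots,G_{s+1}$ are unions of triangles, with at most $q$ triangles in total, and $G_{s+1}=\Sigma^k\times\Sigma^k$.*
- *$0<\delta\le|S|/(2q|A|)$.*

*Then there are an $(\eta,\delta)$-piece $A'\subseteq S$ of $A$, an $(\eta',\delta)$-piece $B'$ of $B$, an integer $t\in[t_0,t_0+s\Delta]$, and an index $j\le s+1$ such that:*

1. *the core level of $A',B'$ is at most $t$;*
2. *$A'\times B'\subseteq G_j$;*
3. *no pair in $A'\times B'$ of level at most $t+\Delta$ lies in $G_1\cup\dots\cup G_{j-1}$.*

*Proof.* Put $S_0=S$ and $B_0=B$, and process $j=1,\dots,s+1$ in order. For each triangle $\{g+h\ge0\}$ of $G_j$, apply Lemma 1 to $S_{j-1}\subseteq A$ with $g$, and to $B_{j-1}\subseteq B$ with $h$. Delete all the exceptional words to obtain $S_j$ and $B_j$.

In total we delete at most half of $S$ and at most half of $B$. Choose $\alpha\in S_{s+1}$. By (1), some $\beta\in B_{s+1}$ has no match with $\alpha$ at a free position of $B$. This pair has level at most $t_0$.

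For $t\ge t_0$ we may therefore define $J(t)$ as the least $j$ such that $G_j$ contains a pair in $S_j\times B_j$ of level at most $t$. The function $J$ is nonincreasing and takes values in $\{1,\dots,s+1\}$. Hence $J(t)=J(t+\Delta)$ for some $t\in\{t_0,t_0+\Delta,\dots,t_0+s\Delta\}$.

Let $j=J(t)$. Take a pair $(\alpha,\beta)$ witnessing this value, and a triangle $\{g+h\ge0\}$ of $G_j$ that contains it. Both words survived step $j$. So there is a piece $A'\subseteq S_{j-1}$ containing $\alpha$ on which $g\ge g(\alpha)$, and a piece $B'\subseteq B_{j-1}$ containing $\beta$ on which $h\ge h(\beta)$. The first two claims follow.

Suppose that a pair in $A'\times B'$ of level at most $t+\Delta$ lies in $G_{j'}$ with $j'<j$. This pair belongs to $S_{j'}\times B_{j'}$, so $J(t+\Delta)\le j'<j$. This contradiction proves the third claim. ∎

**Theorem 4.** *If $n\ge2$ and $m\ge3024n^2$ is even, then $LDL(\mathrm{MAX}_{m,n})\ge2^{n-2}$.*

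*Proof.* Take $k=12n$, so that $21k^2\le m$. Suppose that an LDL of depth $s<2^{n-2}=Q/2$ computes the function, and let $G_j$ be the triangle accepted by gate $j$. Apply Lemma 3 with
$$A=B=S=\Sigma^k,\quad\eta=\eta'=\tfrac1{12},\quad q=s+1,\quad\delta=1/Q,\quad t_0=Q/2-1,\quad\Delta=1.$$
The cores of $A'$ and $B'$ have at most $12(n-1)<k$ positions, and $Q/2\le t+1\le Q-1$.

The list outputs $z_j$ on every pair in $A'\times B'$ of level $t+1$. By Lemma 2, the function equals $1-z_j$ on one of these pairs. This is a contradiction. ∎

**Corollary 4.1.** *For $m=3024n^2$, the function $\mathrm{MAX}_{m,n}$ has $O(m^{3/2})$ inputs, NN complexity at most $m$, and LDL depth $2^{\Theta(\sqrt m)}$. Hence the functions with polynomial-depth LDLs form a proper subclass of those with polynomial-size NN representations.*

## V. NN Representations versus EDLs

An ELT gate accepts a set $\{g(\alpha)+h(\beta)=0\}$. This set is the union of the rectangles $g^{-1}(v)\times h^{-1}(-v)$, which we call the *blocks* of the gate. The blocks of one gate have disjoint row sets and disjoint column sets. Blocks of different gates are regarded as distinct.

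There may be too many blocks to apply Lemma 3 directly. We apply it to the heavy blocks only, and we must then account for the light blocks that become heavy inside a piece. If few do so, we continue with fewer relevant blocks per row. If many do so in every piece, an entropy potential decreases, and this cannot happen often.

For a block $R$ and a nonempty set $A\subseteq\Sigma^k$, let $p_R(A)$ be the fraction of $A$ that lies in the row set of $R$. In a list of depth $s$, disjointness gives two facts for every $\rho>0$.

- **(F1)** $\sum_Rp_R(A)\le s$. In particular, at most $s/\rho$ blocks have $p_R(A)\ge\rho$.
- **(F2)** For every nonempty $B$, the blocks with $p_R(A)<\rho$ cover at most an $s\rho$ fraction of $A\times B$.

**Theorem 5.** *Let $m$ be even and sufficiently large. Let $r$ be an integer with $1\le r\le\log m/(200\log\log m)$, and let $n\ge r^2\log m$. Then*
$$EDL(\mathrm{MAX}_{m,n})\ge\tfrac18\,m^{r/20}.$$

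*Proof.* By fixing leading bits to zero, we may assume that $n=\lceil r^2\log m\rceil$. Use the encoding of Section IV with $k=\lfloor\sqrt{m/21}\rfloor$. Put $K=m^{1/20}$ and $\ell=\log|\Sigma|$, so that $8\le\ell\le\log^3m$.

Suppose that an EDL of depth $s<K^r/8$ computes the function. Then $s\ge1$ and
$$(s+1)^r\le K^{r^2}\le2^{n/20}\le Q/2.$$
In particular, $s$ and $m$ are at most $2^\ell$. For $0\le i\le r$, define
$$D_i=s/K^i,\qquad\Delta_i=(s+1)^{r-i},\qquad\sigma_i=2\ell(60r\ell)^{r-i}.$$
Since $60r\ell\le\log^4m$, we have $2\ell\le\sigma_i\le(\log m)^{8r}\le K$.

**Density budget.** Put $\eta=K^{-3}$ and $\eta'=1/(12r)$. Each dense set of rows below is obtained from $\Sigma^k$ by passing to an $(\eta,\delta)$-piece at most $(r+1)(64K^2+2)\le K^3/12$ times. Each dense set of columns is obtained by passing to an $(\eta',\delta)$-piece at most $r$ times. Every step has $\delta\ge2^{-4K}$.

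All these sets are therefore $\frac1{12}$-dense and have at most $K^7<k$ core positions. This supplies the hypotheses on density and free positions in Lemmas 1–3.

**Configurations.** A *configuration of stage $i$* consists of such sets $A$ and $B$, an integer $t$, an index $j\le s+1$, and a family $\mathcal R$ of blocks of gates before $j$. A pair is *stray* if it has level at most $t+\Delta_i$ and lies in a block outside $\mathcal R$ of a gate before $j$. We require the following.

- **(a)** The core level of $A,B$ is at most $t$, and $Q/2-1\le t\le Q-1-\Delta_i$.
- **(b)** Gate $j$ accepts all of $A\times B$.
- **(c)** $|\mathcal R|\le2^{3\sigma_i}$ and $\sum_{R\in\mathcal R}p_R(A)\le D_i$.
- **(d)** At most a $2^{-\sigma_i}$ fraction of $A\times B$ is stray.

For stage 0, take $A=B=\Sigma^k$, $t=Q/2-1$ and $j=s+1$. Let $\mathcal R$ consist of the blocks with $p_R(A)\ge2^{-2\sigma_0}$. Conditions (a) and (b) are immediate, and (c) and (d) follow from (F1) and (F2).

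**Cleaning.** Given a configuration of stage $i$, discard each word of $A$ that

- lies in the row sets of more than $8D_i$ blocks of $\mathcal R$, or
- forms a stray pair with more than an $8\cdot2^{-\sigma_i}$ fraction of $B$, or
- has a match between a free position of $A$ and a core position of $B$.

By Markov's inequality and (1), we discard at most a $\frac18+\frac18+\frac1{16}$ fraction of $A$. By Lemma 1 with $g=0$, the remaining words contain an $(\eta,\frac12)$-piece $A^*$ of $A$. No word of $A^*$ has a match of value above $t$ with a core position of $B$. These guarantees hold word by word, so they pass to every subset of $A^*$.

**Claim 1.** *If a configuration of stage $i$ exists, then $8D_i\ge1$.*

Suppose that $8D_i<1$. Then no block of $\mathcal R$ meets $A^*\times B$. By Lemma 2, at least a $2^{-\ell-4}$ fraction of $A^*\times B$ has level $t+1$ and function value $1-z_j$. Gate $j$ accepts each such pair, so an earlier gate must also accept it. Each such pair is therefore stray. But the stray fraction of $A^*\times B$ is at most $2^{3-2\ell}<2^{-\ell-4}$. This proves the claim.

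**Claim 2.** *If $i<r$ and a configuration of stage $i$ exists, then so does one of stage $i+1$.*

Write $\sigma=\sigma_{i+1}$, $\rho=2^{-2\sigma}$, $\delta=2^{-4\sigma}$ and $q=2^{3\sigma}$. We maintain a dense set $C\subseteq A^*$, initially $C=A^*$.

Call a block $R\in\mathcal R$ *heavy* if $p_R(C)\ge\rho$. For $j'<j$, let $G_{j'}$ be the union of the heavy blocks of gate $j'$, and let $G_j=\Sigma^k\times\Sigma^k$. By (F1), this list has at most $s/\rho+1\le q$ triangles.

Since $2q\delta\le1/m$, Lemma 3 applies to $C$, $B$ and any $S\subseteq C$ with $|S|\ge|C|/m$. Use it with $t_0=t$ and $\Delta=\Delta_{i+1}$, repeatedly taking for $S$ the part of $C$ not yet covered. This partitions $C$ into pieces $C_1,C_2,\dots$ and a remainder $C_0$ with $|C_0|<|C|/m$.

Each piece $C_\nu$ with $\nu\ge1$ comes with a piece $B_\nu$ of $B$, an integer $t_\nu\in[t,t+s\Delta_{i+1}]$, and an index $j_\nu\le j$. Let $\mathcal R_\nu$ consist of the blocks $R\in\mathcal R$ that belong to gates before $j_\nu$, are not heavy, and satisfy $p_R(C_\nu)\ge8\rho$. Put
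$$E_\nu=\sum_{R\in\mathcal R_\nu}p_R(C_\nu).$$

**Case 1: $E_\nu\le D_{i+1}$ for some $\nu\ge1$.** We check that $(C_\nu,B_\nu,t_\nu,j_\nu,\mathcal R_\nu)$ is a configuration of stage $i+1$.

Condition (a) follows from Lemma 3 and $t_\nu+\Delta_{i+1}\le t+\Delta_i$. Condition (b) follows from Lemma 3 if $j_\nu<j$, and it is inherited if $j_\nu=j$. Condition (c) follows from (F1) and the assumption of this case.

For (d), consider a pair in $C_\nu\times B_\nu$ that is stray in the new configuration because of a block $R$. By the third claim of Lemma 3, $R$ is not heavy. So either $p_R(C_\nu)<8\rho$, or $R\notin\mathcal R$ and the pair was already stray.

By (F2), pairs of the first kind form at most an $8s\rho\le2^{-\sigma-1}$ fraction of $C_\nu\times B_\nu$. For the second kind, each word of $C_\nu$ was stray with at most $8\cdot2^{-\sigma_i}|B|$ words of $B$, while
$$|B_\nu|\ge\delta|\Sigma|^{-48r\sigma}|B|\ge2^{-52r\ell\sigma}|B|.$$
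Since $\sigma_i=60r\ell\sigma$, these pairs form at most a $2^{3-8r\ell\sigma}\le2^{-\sigma-1}$ fraction. This proves (d).

**Case 2: $E_\nu>D_{i+1}=D_i/K$ for all $\nu\ge1$.** Define the potential
$$\Psi(C)=\sum_{R\in\mathcal R}p_R(C)\ln\frac1{p_R(C)}\ \ge0,$$
with $0\ln(1/0)=0$. We have $p\ln(1/p)\le p\ln|\mathcal R|+1/|\mathcal R|$ for all $p\in[0,1]$. The cleaning step, condition (c) and Claim 1 then give
$$\Psi(C)\le8D_i\cdot3\sigma_i+1\le32KD_i.\tag{2}$$

Let $\lambda_\nu=|C_\nu|/|C|$, so that $p_R(C)=\sum_{\nu\ge0}\lambda_\nu p_R(C_\nu)$. Omit $\nu=0$ if $C_0$ is empty, and omit the blocks with $p_R(C)=0$. Then
$$\Psi(C)-\sum_{\nu\ge0}\lambda_\nu\Psi(C_\nu)=\sum_{\nu\ge0}\lambda_\nu\sum_{R\in\mathcal R}\Big[p_R(C_\nu)\ln\frac{p_R(C_\nu)}{p_R(C)}-p_R(C_\nu)+p_R(C)\Big].$$
Every bracket is nonnegative, because $x\ln x-x+1\ge0$. If $R\in\mathcal R_\nu$, then $p_R(C_\nu)\ge8p_R(C)$. Since $\ln8>2$, its bracket is at least $p_R(C_\nu)$. The right-hand side is therefore at least
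$$\sum_{\nu\ge1}\lambda_\nu E_\nu\ge(1-\lambda_0)D_i/K.$$

By (2) and $\lambda_0<1/m$, some $\nu\ge1$ satisfies
$$\Psi(C_\nu)\le\frac{\Psi(C)}{1-\lambda_0}-\frac{D_i}K\le\Psi(C)+\frac{64KD_i}m-\frac{D_i}K\le\Psi(C)-\frac{D_i}{2K}.$$
Replace $C$ by this $C_\nu$, keep $B$, $t$, $j$ and $\mathcal R$, and repeat the construction with the heavy blocks recomputed.

By (2), Case 2 occurs at most $64K^2$ times, after which Case 1 occurs. This proves Claim 2. Including the cleaning, the stage uses at most $64K^2+2$ steps on the rows and one on the columns, as allowed by the density budget.

By Claim 2, a configuration of stage $r$ exists. By Claim 1, $8s/K^r\ge1$, contrary to the choice of $s$. ∎

**Corollary 5.1.** *If $n\ge\log^3m$, then $EDL(\mathrm{MAX}_{m,n})=m^{\Omega(\log m/\log\log m)}$. Hence polynomial-size NN representations and polynomial-depth EDLs are incomparable.*

*Proof.* Take the largest admissible $r$ in Theorem 5. Together with Theorem 3, this gives one direction for $n=\lceil\log^3m\rceil$. Corollary 2.1 gives the other. ∎

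The bounds also locate the precision at which lists stop being efficient. If $n=O(\log m)$, then $\mathrm{MAX}_{m,n}$ has lists of both kinds with depth polynomial in $m$, by Theorem 3. If $n/\log m\to\infty$, then it has neither, by Theorems 4 and 5 (fixing leading bits to zero when necessary).

## VI. Conclusion and Future Directions

NN representations are equivalent to max-plus representations up to a factor of two in size. They simulate LDLs within the same factor and can be exponentially smaller. They are incomparable with EDLs. The lower bounds use only that each gate compares a function of $X$ with a function of $Y$, so they hold after any separate preprocessing of the two halves of the input.

Three questions remain open. First, we prove the conjecture of [15] only up to the factor of two. Second, our EDL bound is quasipolynomial, and we expect the true depth to be exponential. Third, our proofs use the order imposed by a DOM gate and do not cover an arbitrary threshold gate on top. The function $\mathrm{MAX}_{m,n}$ has an $\mathrm{OR}\circ\mathrm{AND}\circ\mathrm{LT}$ circuit of size $O(m^2)$, and it is a natural candidate for showing that nearest neighbor classification needs three layers of threshold gates.
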